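# Sharp Covering Number Asymptotics for Regularized Linear Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) used online mistake bounds to estimate the ∞-norm covering numbers of linear functions with $\|w\|_q\le a$ on $n$ data points with $\|x\|_p\le b$, where $2\le p<\infty$ and $1/p+1/q=1$. His estimate has leading constant $36(p-1)$. We determine the exact asymptotics for covers whose centers belong to the class. With $R=ab/\epsilon$, the worst-case logarithmic covering number is $(\gamma_p^2+o(1))R^2\ln(n/R^2)$ as $R$ and $n/R^2$ tend to infinity, where $\gamma_p$ is the $L_p$ norm of a standard Gaussian variable. For $p>2$, this constant is strictly smaller than the constant in any possible mistake bound. We also obtain the exact asymptotics under entropy regularization. For general regularization conditions, we prove a bound in which the online complexity appears only inside logarithms.

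**Keywords:** Covering Numbers, Linear Function Classes, Mistake Bounds, Martingales, Sharp Constants

## 1. Introduction

A linear predictor assigns the value $w\cdot x$ to an input $x\in\mathbb R^d$, and regularization confines the weight $w$ to a set $W$. On a sample $x_1,\dots,x_n$, the size of this class is measured by the number of predictors needed to reproduce every member to accuracy $\epsilon$ at every sample point. The logarithm of this number enters margin bounds, and it is the amount of information needed to store a predictor at that accuracy. We write $\mathcal N_\infty$ for the number when the approximating values are arbitrary. We write $\mathcal N^\circ_\infty$ when they must come from weights in $W$, and call such a cover *proper*. Clearly $\mathcal N_\infty\le\mathcal N_\infty^\circ$.

Suppose that $\|x_i\|_p\le b$ and $\|w\|_q\le a$, and put $R=ab/\epsilon$. Theorem 4 of Zhang (2002) states that
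$$\ln\mathcal N_\infty\le 36(p-1)R^2\ln\big(2\lceil 4R+2\rceil n+1\big).\tag{1}$$
The factor $(p-1)R^2$ is the mistake bound of the $p$-norm Perceptron (Grove et al., 2001). Zhang's Theorem 5 is the analogous statement for entropy regularization.

The same quantities have been studied in Banach space theory. Carl's (1985) form of Maurey's lemma, combined with the duality theorem of Bourgain et al. (1989), gives the order $R^2\ln(2+n/R^2)$, with an unspecified constant depending on $p$. See also Williamson et al. (2000) and Temlyakov (2020). For a uniformly convex weight norm, Guédon et al. (2008) give a bound that is polynomial in the convexity constant and the dual type 2 constant. A third approach passes through the fat-shattering dimension (Alon et al., 1997, Mendelson and Schechtman, 2004, Rudelson and Vershynin, 2006, Aiyer et al., 2026). To our knowledge, none of this work identifies the leading constant in (1).

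Let $g$ be a standard Gaussian variable and $\gamma_p=(E|g|^p)^{1/p}$. Our main result is that, in the worst case over samples and dimensions,
$$\ln\mathcal N^\circ_\infty=(\gamma_p^2+o(1))\,R^2\ln\frac n{R^2}\qquad\text{as }R\to\infty,\quad n/R^2\to\infty.\tag{2}$$
No relation between the two rates of growth is needed. The upper bound also applies to $\mathcal N_\infty$, for which we show that it is within a factor of 4 of optimal.

The number $\gamma_p$ is the best constant in Khintchine's inequality (Haagerup, 1981), so it describes sums of independent terms. The constant $p-1$ describes adaptively chosen sums, and we show that no online algorithm can lower it. For $p>2$ we have $\gamma_p^p=(p-1)E|g|^{p-2}<(p-1)\gamma_p^{p-2}$, so $\gamma_p^2<p-1$. At $p=4$, the constant in (1) is 108, the optimal mistake bound constant is 3, and the constant in (2) is $\sqrt3$. As $p\to\infty$, $\gamma_p^2\sim p/e$. Thus (2) cannot be obtained by inserting a better mistake bound into the proof of (1).

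Instead, we describe a random weight by repeatedly naming a sample point at which its conditional mean is inaccurate. After centering, the named points form a martingale. For $p>2$, the square function of this martingale is approximately determined by a bounded number of sample indices. At negligible cost, we arrange that so few indices reveal almost nothing about the weight. The square function can then be treated as known in advance, and the martingale is no larger than a Gaussian vector.

Section 2 gives definitions and tools. Section 3 proves (2), its counterpart for entropy regularization, and a bound for general classes. Section 4 compares these results with mistake bounds, and Section 5 discusses what remains open.

## 2. Covering Numbers

We rescale so that $|w\cdot x_i|\le1$ for all $w\in W$. Put $\|w\|_X=\max_i|w\cdot x_i|$, and let $F=\{(w\cdot x_i)_{i\le n}:w\in W\}$.

**Definition 1** *For $F\subset[-1,1]^n$, $\mathcal N_\infty(F,\epsilon)$ is the least number of closed ∞-norm balls of radius $\epsilon$ that cover $F$. The number $\mathcal N^\circ_\infty(F,\epsilon)$ is defined in the same way with centers in $F$.*

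Apart from auxiliary Gaussian variables, our probability spaces are finite, and we identify σ-fields with partitions. For a random vector $Y\in\mathbb R^d$, let $\|Y\|_r=(E\sum_{l\le d}|Y^l|^r)^{1/r}$. Products, powers, positive parts and inequalities of vectors are taken coordinatewise. The letter $C$ denotes a constant that may depend on $p$, but never on $n$, $d$ or $\epsilon$.

Burkholder's (1966) inequality states that, for $1<r<\infty$ and martingale differences $\zeta_1,\dots,\zeta_m$, the norms $\|\sum_t\zeta_t\|_r$ and $\|(\sum_t\zeta_t^2)^{1/2}\|_r$ are equivalent up to factors depending only on $r$. It extends to vectors by summing over coordinates. Minkowski's inequality for $r\ge2$, and subadditivity of $y^{r/2}$ for $r\le2$, then give
$$\Big\|\sum_{t\le m}\zeta_t\Big\|_r\le C_r\,m^{1/\min(r,2)}\max_t\|\zeta_t\|_r.\tag{3}$$
For $1<r\le2$, the reverse Minkowski inequality gives
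$$\sum_t\|\zeta_t\|_r^2\le C_r\Big\|\sum_t\zeta_t\Big\|_r^2.\tag{4}$$

The first lemma says that a martingale with small steps is no larger than a Gaussian vector, provided its total variance is nearly known at the start. For $p>2$, put $\kappa=\min(1/2,\,1-2/p)$.

**Lemma 1** *Let $p>2$, and let $\eta_1,\dots,\eta_B$ be vector martingale differences for a filtration $\mathcal G_0\subset\dots\subset\mathcal G_B$. Let $v\ge0$ be $\mathcal G_0$-measurable with $\|v\|_{p/2}\le1$. Assume that*
$$\max_j\|\eta_j\|_p\le C_0B^{-1/2},\qquad\Big\|\Big(\sum_jE[\eta_j^2|\mathcal G_{j-1}]-v\Big)_+\Big\|_{p/2}\le C_0B^{-\kappa}.$$
*Then $\|\sum_j\eta_j\|_p\le\gamma_p+CB^{-\kappa/2}$, where $C$ depends only on $p$ and $C_0$.*

**Proof** See Appendix A. ■

We also need a general form of the online covering argument. A *tree* of depth $m$ assigns an index $i_t$ and a threshold $y_t$ to each sign sequence $(\sigma_1,\dots,\sigma_{t-1})$, for $t\le m$. The set $F$ *shatters* the tree if, for every $\sigma\in\{\pm1\}^m$, some $f\in F$ satisfies $\sigma_t(f_{i_t}-y_t)>\epsilon$ for all $t$. Let $M_\epsilon(F)$ be the largest depth of a shattered tree, with $M_\epsilon(\emptyset)=-1$. This is a version of the sequential fat-shattering dimension (Rakhlin et al., 2015). It is finite because the $2^m$ witnesses are $2\epsilon$-separated.

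We say that the class has *martingale constant* $\Gamma$ if
$$E\ w\cdot\sum_{t=1}^s\big(z_t-E[z_t|\mathcal F_{t-1}]\big)\le\Gamma\sqrt s\tag{5}$$
for every $s$, every filtration $(\mathcal F_t)$, every adapted sequence $z_t\in\{0,\pm x_1,\dots,\pm x_n\}$, and every random $w\in W$. For the unit balls of $\ell_q$ and $\ell_p$, Hölder's inequality and (3) give (5) with $\Gamma=C$. When $p=2$, orthogonality gives $\Gamma=1$.

The next lemma uses the standard arguments of Littlestone (1988) and Ben-David et al. (2009).

**Lemma 2** *(a) If $F\neq\emptyset$, then for each $i$ there is $y=y(F,i)$ such that both $\{f\in F:f_i>y+\epsilon\}$ and $\{f\in F:f_i<y-\epsilon\}$ have smaller $M_\epsilon$ than $F$.*

*(b) Under (5), $M_\epsilon(F)\le\Gamma^2/\epsilon^2$ and*
$$\ln\mathcal N_\infty(F,\epsilon)\le\frac{\Gamma^2}{\epsilon^2}\ln\Big(2e+\frac{2en\epsilon^2}{\Gamma^2}\Big).$$

**Proof** (a) The values of $y$ for which the first subset retains dimension $M_\epsilon(F)$ form a nonempty open set, because a shattered tree needs only finitely many witnesses. The same holds for the second subset. These two open sets are disjoint, since a common point would be the root threshold of a deeper tree. Hence they do not cover $\mathbb R$.

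(b) Given a shattered tree of depth $m$, take $\sigma$ uniform, let $w$ be its witness, and let $z_t=\sigma_tx_{i_t}$. Since $E\sigma_ty_t=0$, (5) gives $m\epsilon\le\Gamma\sqrt m$.

To approximate $f\in F$, start with $F'=F$ and $i=1$. If $|f_i-y(F',i)|\le\epsilon$, output $y(F',i)$ and move to $i+1$. Otherwise replace $F'$ by the subset in (a) that contains $f$, and repeat at the same $i$. There are at most $M=M_\epsilon(F)$ replacements. The output is determined by their signs and their nondecreasing list of indices, so there are at most $2^M\binom{n+M}{M}$ outputs. If $M=0$ we are done. Otherwise this number is at most $(2e+2en/M)^M$, which is increasing in $M$. ■

## 3. Covering Number Bounds for Linear Function Classes

We first show that (5) holds with almost the Gaussian constant when the filtration is suitably prepared. Let $p>2$ and $\|x_i\|_p\le1$, and let $w$ be a random vector in the unit ball of $\ell_q$.

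**Definition 2** *A partition $\mathcal F$ is $B$-stable if every random variable $h$ taking at most $(n+1)^B$ values satisfies*
$$\big\|E[w|\mathcal F,h]-E[w|\mathcal F]\big\|_q\le1/B.$$

To *stabilize* a partition, we refine it by an offending $h$ for as long as one exists. Each such refinement adds a difference of norm greater than $1/B$ to the martingale of conditional means of $w$. By (4), an increasing chain of partitions contains at most $CB^2$ such refinements in total, whatever other refinements occur between them. Their values together have at most
$$(n+1)^{CB^3}\tag{6}$$
possible outcomes.

**Lemma 3** *Let $s=mB$, and let $\mathcal F_0\subset\dots\subset\mathcal F_s$ be a filtration in which $\mathcal F_0,\mathcal F_m,\dots,\mathcal F_{(B-1)m}$ are $B$-stable. For every adapted sequence $z_t\in\{0,\pm x_1,\dots,\pm x_n\}$,*
$$E\ w\cdot\sum_{t=1}^s\big(z_t-E[z_t|\mathcal F_{t-1}]\big)\le\big(\gamma_p+CB^{-\kappa/2}\big)\sqrt s.$$

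**Proof** For $1\le j\le B$, define
$$\xi_j=\frac1{\sqrt s}\sum_{t=(j-1)m+1}^{jm}\big(z_t-E[z_t|\mathcal F_{t-1}]\big),\qquad u_j=\frac1s\sum_{t=(j-1)m+1}^{jm}z_t^2.$$
Put $\mathcal H_j=\mathcal F_{jm}$ and $u=\sum_ju_j$. By (3), the triangle inequality, and orthogonality of martingale differences, respectively,
$$\|\xi_j\|_p\le CB^{-1/2},\qquad\|u_j\|_{p/2}\le B^{-1},\qquad E[\xi_j^2-u_j|\mathcal H_{j-1}]\le0.\tag{7}$$

We apply Maurey's sampling argument to the squares $z_t^2$. Fix an outcome, and draw $t_1,\dots,t_B$ independently and uniformly from $\{1,\dots,s\}$. By (3) with $r=p/2>1$, some choice makes $v=B^{-1}\sum_lz_{t_l}^2$ lie within $CB^{-\kappa}$ of $u$ in $\ell_{p/2}$. Fix such a choice for each outcome. The resulting random vector $v$ takes at most $(n+1)^B$ values, and
$$v\ge0,\qquad\|v\|_{p/2}\le1,\qquad\|u-v\|_{p/2}\le CB^{-\kappa}.\tag{8}$$

Now reveal $v$ at time zero. Let $\mathcal G_j$ be generated by $\mathcal H_j$ and $v$, and put $\eta_j=\xi_j-E[\xi_j|\mathcal G_{j-1}]$. Then $\|\eta_j\|_p\le CB^{-1/2}$. Since $E[\xi_j|\mathcal H_{j-1}]=0$, stability and Hölder's inequality give
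$$E\,w\cdot(\xi_j-\eta_j)=E\,\big(E[w|\mathcal G_{j-1}]-E[w|\mathcal H_{j-1}]\big)\cdot\xi_j\le CB^{-3/2}.$$
Summing over $j$, we obtain
$$E\,w\cdot\sum_j\xi_j\le\Big\|\sum_j\eta_j\Big\|_p+CB^{-1/2}.\tag{9}$$

It remains to check the variance condition of Lemma 1. We have $E[\eta_j^2|\mathcal G_{j-1}]\le E[\xi_j^2|\mathcal G_{j-1}]$. Together with the last inequality in (7), this gives
$$\begin{aligned}\sum_jE[\eta_j^2|\mathcal G_{j-1}]-v\le{}&\sum_j\big(E[\xi_j^2|\mathcal G_{j-1}]-\xi_j^2\big)\\&+\sum_j\big(\xi_j^2-u_j-E[\xi_j^2-u_j|\mathcal H_{j-1}]\big)+(u-v).\end{aligned}$$
The first sum on the right consists of martingale differences for $(\mathcal G_j)$, and the second of martingale differences for $(\mathcal H_j)$. By (7), every term has $(p/2)$-norm at most $C/B$. By (3) and (8), the right side has $(p/2)$-norm at most $CB^{-\kappa}$. Lemma 1 and (9) complete the proof. ■

**Theorem 1** *Let $2\le p<\infty$, $1/p+1/q=1$ and $\delta>0$. There are $C_\delta$ and $R_0$, depending only on $p$ and $\delta$, with the following property. If $\|x_i\|_p\le b$, $W=\{w:\|w\|_q\le a\}$ and $R=ab/\epsilon\ge R_0$, then for all $n$ and $d$,*
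$$\ln\mathcal N_\infty(F,\epsilon)\le\ln\mathcal N_\infty^\circ(F,\epsilon)\le(\gamma_p^2+\delta)R^2\ln\Big(2+\frac n{R^2}\Big)+C_\delta R^2.$$

**Proof** We may assume that $a=b=1$, and that $\delta=1/K$ for an integer $K\ge2$. Write $\Lambda=\ln(2+n\epsilon^2)$. It suffices to prove
$$\ln\mathcal N_\infty^\circ\big(F,(1+3\delta)\epsilon\big)\le(\gamma_p^2+C\delta)\epsilon^{-2}\Lambda+C_\delta\epsilon^{-2}\tag{10}$$
for all $\epsilon$ that are small in terms of $p$ and $\delta$, since we can then rescale $\epsilon$ and $\delta$.

Put $\Gamma=\gamma_p+\delta$. If $p>2$, fix $B$ so large that the constant in Lemma 3 is at most $\Gamma$. If $p=2$, take $B=1$, omit all stabilization below, and use (5) in place of Lemma 3. Let $s=mB$ be the least multiple of $B$ with $s\ge(1+2\delta)^2\Gamma^2\epsilon^{-2}$, and let $k=\lceil\delta^3\epsilon^{-2}\rceil$. For small $\epsilon$,
$$\epsilon(s-K^2)\ge(1+\delta)\Gamma\sqrt s,\qquad s+kK^2\le(\gamma_p^2+C\delta)\epsilon^{-2}.\tag{11}$$

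Let $A\subset W$ be a nonempty finite set of $\|\cdot\|_X$-diameter at most $2K\epsilon$, and let $w$ be uniform on $A$. Steps 1 to 4 find one ball that contains a large part of $A$.

*Step 1 (describing $w$).* Let $\mathcal F_0$ be a stabilization of the trivial partition of $A$. Given $\mathcal F_{t-1}$, where $1\le t\le s$, put
$$\bar w_{t-1}=E[w|\mathcal F_{t-1}],\qquad D_t=\{i:|(w-\bar w_{t-1})\cdot x_i|>\epsilon\}.$$
For a given outcome, round $t$ is *idle* if $K^2$ quiet rounds have already occurred. Otherwise it is *active* if $|D_t|\ge k$, and *quiet* if $|D_t|<k$.

Choose an ordering of $\{1,\dots,n\}$ for round $t$, the same for all outcomes. In an active round, let $i_t$ be the first element of $D_t$ in this ordering, and let $\rho_t$ be the number of indices before it. In other rounds let $\rho_t=0$. In a uniformly random ordering, the expected number of indices before a fixed set $D$ is $(n-|D|)/(|D|+1)$. We can therefore fix the ordering so that $E\rho_t\le n/k$.

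We record the type of the round, together with the following data.

- In an active round, record $\rho_t$ and the sign of $(w-\bar w_{t-1})\cdot x_{i_t}$. Let $z_t$ be $x_{i_t}$ multiplied by this sign.
- In a quiet round, record $D_t$ and the integers $\lfloor w\cdot x_i/\epsilon\rfloor$ for $i\in D_t$. Let $z_t=0$.
- In an idle round, record nothing more. Let $z_t=0$.

Obtain $\mathcal F_t$ by refining $\mathcal F_{t-1}$ by this record, and then stabilizing if $m$ divides $t$.

*Step 2 (quiet rounds occur).* The quantity $(w-\bar w_{t-1})\cdot z_t$ exceeds $\epsilon$ in active rounds and is zero otherwise. Also,
$$E\,(w-\bar w_{t-1})\cdot z_t=E\,w\cdot\big(z_t-E[z_t|\mathcal F_{t-1}]\big).$$
Let $U$ be the event that fewer than $K^2$ rounds are quiet. On $U$, at least $s-K^2$ rounds are active, so Lemma 3 gives $\epsilon(s-K^2)P(U)\le\Gamma\sqrt s$. By (11), $P(U)\le1/(1+\delta)\le1-\delta/2$. By Markov's inequality, the event
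$$G=U^c\cap\Big\{\sum_t\rho_t\le4Ksn/k\Big\}$$
has probability at least $\delta/4$.

*Step 3 (a center in $W$).* Fix an outcome in $G$, with quiet rounds $t_1<\dots<t_{K^2}$. Once $\lfloor w\cdot x_i/\epsilon\rfloor$ has been recorded, $w\cdot x_i$ varies by less than $\epsilon$ on the current cell, so $i$ belongs to no later $D_t$. Hence the sets $D_{t_l}$ are disjoint. Define
$$\hat w=K^{-2}\sum_l\bar w_{t_l-1}.$$
This vector lies in $W$ by convexity. At any sample point, every term of the average has error at most $2K\epsilon$, and at most one has error above $\epsilon$. Therefore $\|w-\hat w\|_X\le(1+2\delta)\epsilon$.

*Step 4 (counting centers).* The vector $\hat w$ is constant on each cell of $\mathcal F_s$ in $G$. Such a cell is determined by the following data.

- The types and signs, with at most $3^s$ possibilities, since idleness is determined by earlier rounds.
- The integers $\rho_t$. With $N=\lfloor4Ksn/k\rfloor$, there are at most $\binom{N+s}s\le[e(1+4Kn/k)]^s$ possibilities.
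- The $K^2$ quiet records. Each recorded integer takes at most $2K+1$ values on $A$, and $\sum_{j\le k}\binom nj\le\binom{n+k}k$. Thus each record has at most $[(2K+1)e(1+n/k)]^k$ possibilities.
- The stabilizing variables, which are counted in (6).

Since $n/k\le K^3n\epsilon^2$, the logarithm of the number of cells is at most
$$(s+kK^2)(\Lambda+C_\delta)+C_\delta\ln(n+1).$$
We have $\ln(n+1)\le\Lambda+2\ln(1/\epsilon)$, so for small $\epsilon$ the last term is at most $\delta\epsilon^{-2}\Lambda$, uniformly in $n$. By (11) and $P(G)\ge\delta/4$, some ball of radius $(1+2\delta)\epsilon$ centered in $W$ contains at least a fraction $e^{-H}$ of $A$, where
$$H=(\gamma_p^2+C\delta)\epsilon^{-2}\Lambda+C_\delta\epsilon^{-2}.$$

*Step 5 (covering $W$).* By Lemma 2(b) at radius $K\epsilon$, every nonempty finite $A\subset W$ has a subset of diameter at most $2K\epsilon$ and relative size at least $\exp(-C\delta^2\epsilon^{-2}(\Lambda+C_\delta))$. After enlarging the constants in $H$, the conclusion of Step 4 therefore holds without the diameter assumption.

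Take a $\delta\epsilon$-net $A_0\subset W$ for $\|\cdot\|_X$ with $|A_0|\le(1+2K/\epsilon)^n$. Apply the conclusion of Step 4 repeatedly to the uncovered part of $A_0$. This covers $A_0$ with at most $1+e^H\ln|A_0|$ balls. Enlarging their radius to $(1+3\delta)\epsilon$ covers $W$. The extra term $\ln(1+n\ln(1+2K/\epsilon))$ is absorbed as in Step 4, and (10) follows. ■

Without stabilization, the same proof applies to any convex $W$ satisfying (5), and gives leading constant $\Gamma^2$. We use this for entropy regularization. Given a probability vector $\mu$ with positive entries, define
$$\mathrm{entro}_\mu(w)=\sum_lw^l\ln\frac{w^l}{\mu_l\|w\|_1}\quad(w\ge0),\qquad\mathrm{entro}_\mu(0)=0.$$

**Theorem 2** *Fix $a,b,c,\delta>0$. Let $\|x_i\|_\infty\le b$ and $W=\{w\ge0:\|w\|_1\le a,\ \mathrm{entro}_\mu(w)\le c\}$. For all sufficiently small $\epsilon$,*
$$\ln\mathcal N^\circ_\infty(F,\epsilon)\le\frac{(2+\delta)acb^2}{\epsilon^2}\ln(2+n\epsilon^2)+\frac{C_\delta}{\epsilon^2}.$$
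*The threshold for $\epsilon$ and the constant $C_\delta$ depend only on $a,b,c,\delta$.*

**Proof** Rescale to $a=b=1$, which replaces $c$ by $c/a$. For $w\in W$ with $\|w\|_1=\theta$, the variational formula for relative entropy gives
$$w\cdot Z\le\frac1\lambda\Big(c+\theta\ln\sum_l\mu_le^{\lambda Z^l}\Big)\qquad(Z\in\mathbb R^d,\ \lambda>0).\tag{12}$$
If $Z$ is the sum in (5), Hoeffding's lemma gives $Ee^{\lambda Z^l}\le e^{\lambda^2s/2}$. By Jensen's inequality and the choice $\lambda=\sqrt{2c/s}$, the convex set $\{w\in W:\|w\|_1=\theta\}$ satisfies (5) with $\Gamma=\sqrt{2c}$, for each $\theta\le1$.

Cover these sets as in Theorem 1, for all multiples $\theta$ of $\delta\epsilon$ in $[0,1]$. Every $w\in W$ can be scaled down into one of them at a cost of at most $\delta\epsilon$ in $\|\cdot\|_X$. Rescaling $\epsilon$ and $\delta$ gives the claim. ■

The corresponding leading factor in Theorem 5 of Zhang (2002) is $36b^2(a^2+ac)$. We now show that both of our constants are exact.

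**Theorem 3** *Let $\gamma=ab\gamma_p$ in the setting of Theorem 1, and $\gamma=b\sqrt{2ac}$ in the setting of Theorem 2. As $\epsilon\to0$ and $n\epsilon^2\to\infty$,*
$$\sup\ln\mathcal N^\circ_\infty(F,\epsilon)=(1+o(1))\frac{\gamma^2}{\epsilon^2}\ln(n\epsilon^2),\qquad\sup\ln\mathcal N_\infty(F,\epsilon)\ge\Big(\frac14-o(1)\Big)\frac{\gamma^2}{\epsilon^2}\ln(n\epsilon^2).$$
*The suprema are over $d$, the sample and, in the second setting, $\mu$.*

**Proof** Only the lower bounds remain. Take $a=b=1$, and index the $d=2^n$ coordinates by $\omega\in\{\pm1\}^n$. For each set $I\subset\{1,\dots,n\}$ of size $k$, we construct $w_I\in W$ such that
$$w_I\cdot x_i=\alpha_k\mathbf 1\{i\in I\},\qquad\text{where }\alpha_k\sqrt k\to\gamma\text{ as }k\to\infty.$$

In the first setting, let $x_i^\omega=2^{-n/p}\omega_i$, and let $w_I$ be the norming functional of $\sum_{i\in I}x_i$. It is a symmetric function of $(\omega_i)_{i\in I}$, so the identity holds with $\alpha_k=\|\sum_{i\in I}x_i\|_p/k$. The limit follows from convergence of moments in the central limit theorem.

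In the second setting, let $\mu$ be uniform, $x_i^\omega=\omega_i$, and $w_I^\omega=2^{-n}\prod_{i\in I}(1+\alpha_k\omega_i)$. Then $\mathrm{entro}_\mu(w_I)=k(\alpha_k^2/2+O(\alpha_k^4))$. For large $k$ we choose $\alpha_k>0$ to make this equal to $c$.

In both settings, every $w\in W$ and every set $S$ satisfy $w\cdot\sum_{i\in S}x_i\le C\sqrt{|S|}$, with $C$ depending only on $p$ or $c$. This follows from (3) and (12), respectively.

Fix $\delta>0$ and let $k=\lfloor\gamma^2/((1+2\delta)\epsilon)^2\rfloor$. Eventually $k\le n$ and $\alpha_k\ge(1+\delta)\epsilon$. If a center $w\in W$ is within $\epsilon$ of $w_I$, then $I$ is contained in $S=\{i:w\cdot x_i\ge\delta\epsilon\}$. The preceding inequality gives $|S|\le C^2/(\delta\epsilon)^2$. A single center therefore covers at most a fraction $(|S|/n)^k$ of the vectors $w_I$, and
$$\ln\mathcal N^\circ_\infty(F,\epsilon)\ge k\ln(\delta^2n\epsilon^2/C^2).$$

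For arbitrary centers, take $k=\lfloor\gamma^2/((2+\delta)\epsilon)^2\rfloor$. Eventually the $w_I$ are more than $2\epsilon$ apart, so $\mathcal N_\infty\ge\binom nk\ge(n/k)^k$. Letting $\delta\to0$ proves both bounds. ■

Lemma 3 relies on the coordinate structure of $\ell_p$. Our last theorem shows that, for any class, the contribution of the mistake bound can be made exponentially small.

Say that $F$ *$\beta$-shatters* a pair $(S,y)$, with $y\in\mathbb R^S$, if for each $I\subset S$ some $f\in F$ has $f_i\ge y_i+\beta$ on $I$ and $f_i\le y_i$ on $S\setminus I$. Let $\mathrm{fat}_\beta(F)$ be the largest size of such an $S$. The proof below counts shattered pairs as in Alon et al. (1997), and uses unbalanced splits as in Rudelson and Vershynin (2006). The new ingredient is the use of $M_\epsilon$ to pay for all but the last $J$ tail levels.

**Theorem 4** *For every nonempty $F\subset[-1,1]^n$, every $0<\epsilon\le1$ and every integer $J\ge1$,*
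$$\ln\mathcal N_\infty^\circ(F,6\epsilon)\le2^{-J}M_\epsilon(F)\ln(4n)+2\,\mathrm{fat}_{\epsilon/J}(F)\ln(1+2nJ/\epsilon).$$

**Proof** Put $\beta=\epsilon/J$ and $\lambda=2^{-J}\ln(4n)$. Let $Z(A)$ be the number of pairs $(S,y)$ with $y\in(\beta\mathbb Z)^S$ that $A$ $\beta$-shatters, including the empty pair. Each $y_i$ has at most $2/\beta$ possible values, so $Z(F)\le(1+2n/\beta)^{\mathrm{fat}_\beta(F)}$.

A maximal subset of $F$ with pairwise distances greater than $6\epsilon$ is a proper cover. It is therefore enough to show that every nonempty $A\subset F$ with such distances satisfies
$$|A|\le Z(A)^2e^{\lambda M_\epsilon(A)}.\tag{13}$$
We use induction on $|A|$, the case $|A|=1$ being clear. Let $y_i=y(A,i)$ as in Lemma 2(a). Suppose that one of the sets $A'=\{f\in A:\pm(f_i-y_i)>\epsilon\}$ has at least $e^{-\lambda}|A|$ elements. Since $M_\epsilon(A')\le M_\epsilon(A)-1$, inequality (13) for $A'$ implies it for $A$.

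Now suppose that all these sets are smaller. At most one element of $A$ is within $3\epsilon$ of $(y_i)_{i\le n}$. Hence, for some $i$ and some sign, a fraction at least $1/(4n)$ of $A$ satisfies $\pm(f_i-y_i)>3\epsilon$. By symmetry we take the sign to be positive.

Choose consecutive points $t_0<\dots<t_J$ of $\beta\mathbb Z$ in $[y_i+\epsilon,y_i+3\epsilon]$, and let $\pi_j$ be the fraction of $A$ with $f_i>t_j$. Then $\pi_0<e^{-\lambda}$ and $\pi_J\ge e^{-2^J\lambda}$, so $\pi_{j+1}\ge\pi_j^2$ for some $j<J$. The sets $A_-=\{f\in A:f_i\le t_j\}$ and $A_+=\{f\in A:f_i>t_{j+1}\}$ are nonempty, and
$$\sqrt{|A_-|}+\sqrt{|A_+|}\ge\big(\sqrt{1-\pi_j}+\pi_j\big)\sqrt{|A|}\ge\sqrt{|A|}.$$

A pair shattered by both $A_-$ and $A_+$ does not involve $i$. Adjoining $(i,t_j)$ to it gives a pair that is shattered by $A$ but by neither part. Thus $Z(A)\ge Z(A_-)+Z(A_+)$. Applying (13) to both parts, and using $M_\epsilon(A_\pm)\le M_\epsilon(A)$, proves it for $A$. ■

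## 4. Some Consequences of the Bounds

We first verify that Theorem 1 goes beyond every mistake bound.

**Proposition 1** *Let $2\le p<\infty$, $a=b=1$ and $\delta>0$. For small $\epsilon$, there is a sample on which the class shatters a tree of depth at least $(1-\delta)(p-1)\epsilon^{-2}$, with all thresholds zero. In particular, every deterministic online classifier can be forced to make that many mistakes on data separable with margin $\epsilon$.*

**Proof** Let $r_t$, for $t_0\le t\le s$, be independent random signs, where $t_0\ge4p$. We work in $L_p$ and $L_q$ of this finite probability space, which form a dual pair isometric to $\ell_p^d$ and $\ell_q^d$. Put $\beta_t=\sqrt{(p-1)/t}$ and $\nu_t=\|1+\beta_tr_t\|_q$. Since $(p-1)(q-1)=1$, Taylor expansion gives $\nu_t^2=(1+1/t)(1+O(t^{-2}))$. For a path $\sigma$, define
$$f_t=\frac{1+\sigma_t\beta_tr_t}{\nu_t},\qquad w_\sigma=\prod_{t=t_0}^sf_t,\qquad x_t=r_t\prod_{t_0\le l<t}f_l^{\,q-1}.$$
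Then $\|w_\sigma\|_q=\|x_t\|_p=1$, and $x_t$ depends only on the signs $\sigma_l$ with $l<t$. By independence,
$$\sigma_tE[w_\sigma x_t]=\frac{\beta_t}{\prod_{l=t}^s\nu_l}=\sqrt{\frac{p-1}{s+1}}\,\big(1+O(1/t_0)\big).$$
Take $s+1=\lfloor(1-\delta/2)(p-1)\epsilon^{-2}\rfloor$, with $t_0$ large in terms of $p$ and $\delta$. All margins then exceed $\epsilon$, and the depth is $s-t_0+1$. ■

Next we compare Theorem 4 with the online bound of Lemma 2(b), whose leading factor is $\Gamma^2$.

**Corollary 1** *Let $0<\epsilon\le1$ and $0<T\le\Gamma$. Suppose that $M_\epsilon(F)\le\Gamma^2/\epsilon^2$, and that $E\sup_{f\in F}\sum_{i\in S}\sigma_if_i\le T\sqrt{|S|}$ for every $S$, where the $\sigma_i$ are independent random signs. With $J=1+\lceil2\log_2(\Gamma/T)\rceil$,*
$$\ln\mathcal N^\circ_\infty(F,6\epsilon)\le\frac{9T^2J^2}{\epsilon^2}\ln\frac{4nJ}\epsilon.$$

**Proof** A $\beta$-shattered set $S$ satisfies $\beta|S|/2\le T\sqrt{|S|}$, so $\mathrm{fat}_\beta(F)\le4T^2/\beta^2$. Also $2^{-J}\Gamma^2\le T^2$. Substitute these bounds into Theorem 4. ■

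Thus, for $n\ge J/\epsilon$, the coefficient of $\epsilon^{-2}\ln n$ is $O(T^2\ln^2(e\Gamma/T))$. In the bounds of Zhang (2002) and Guédon et al. (2008), this coefficient grows polynomially with the mistake bound constant or the convexity constant. The theorem of Rudelson and Vershynin (2006) needs no mistake bound, but gives a coefficient $O(T^2(\ln\ln n)^2)$ that grows with the sample size.

## 5. Discussion

We have determined the first-order asymptotics of the proper covering numbers for the classes in Theorems 4 and 5 of Zhang (2002). For $p=2$ and for entropy regularization, the sharp constant is the one supplied by martingale bounds. For $2<p<\infty$, the mistake bound constant is $p-1$, while the covering constant is the smaller number $\gamma_p^2$. The construction in Proposition 1 explains the difference. Each of its data points is adapted to the whole preceding history. A sample index carries only $\ln n$ units of information, and Lemma 3 shows that this kind of adaptation can be neutralized at the price of boundedly many indices.

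Three questions remain open. For covers with arbitrary centers, we have only located the constant between $\gamma_p^2/4$ and $\gamma_p^2$. The lower-order terms in Theorem 1 depend on $p$, and we have not determined their true size. Finally, we do not know whether the factor $J^2$ in Corollary 1 is necessary.

## Appendix A. Proof of Lemma 1

We use Lindeberg's replacement method, in the form usual for martingales (see Bolthausen, 1982).

*Step 1 (stopping when the variance is spent).* Let $\sigma_j^2=E[\eta_j^2|\mathcal G_{j-1}]$, and define, coordinatewise,
$$r_j=\Big(v-\sum_{l\le j}\sigma_l^2\Big)_+,\qquad\tau_j=\sqrt{r_{j-1}-r_j},\qquad\theta_j=\tau_j/\sigma_j\in[0,1],$$
with $0/0=0$. For $j\ge1$ these vectors are $\mathcal G_{j-1}$-measurable. The martingale differences $\zeta_j=(1-\theta_j)\eta_j$ satisfy
$$\sum_jE[\zeta_j^2|\mathcal G_{j-1}]\le\sum_j(\sigma_j^2-\tau_j^2)=\Big(\sum_j\sigma_j^2-v\Big)_+.$$
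By (3) with $r=p/2$, the sum $\sum_j(\zeta_j^2-E[\zeta_j^2|\mathcal G_{j-1}])$ has $(p/2)$-norm at most $CB^{-\kappa}$. Hence $\|\sum_j\zeta_j^2\|_{p/2}\le CB^{-\kappa}$, and Burkholder's inequality gives
$$\Big\|\sum_j\zeta_j\Big\|_p\le CB^{-\kappa/2}.\tag{14}$$

*Step 2 (replacement).* Let $g,g'$ be standard Gaussian variables, independent of each other and of $\mathcal G_B$. Put
$$S_j=\sum_{l\le j}\theta_l\eta_l,\qquad Y_j=S_j+\sqrt{r_j}\,g,\qquad U_j=S_{j-1}+\sqrt{r_j}\,g.$$
Then $Y_j=U_j+\theta_j\eta_j$, while each coordinate of $Y_{j-1}$ has the same law as the corresponding coordinate of $U_j+\tau_jg'$. Given $\mathcal G_{j-1}$ and $g$, both increments $\theta_j\eta_j$ and $\tau_jg'$ have mean zero and coordinatewise variance $\tau_j^2$. Both have $p$-norm at most $CB^{-1/2}$, because $\|\sigma_j\|_p\le\|\eta_j\|_p$ by Jensen's inequality. Also $\|U_j\|_p\le C$, by (3) and $r_j\le v$.

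Let $\phi(y)=|y|^p$ and $\rho=\min(p,3)$. For all real $y,z$,
$$\big|\phi(y+z)-\phi(y)-\phi'(y)z-\tfrac12\phi''(y)z^2\big|\le C\big(|y|^{p-\rho}|z|^\rho+|z|^p\big).$$
This follows from the Hölder continuity of $\phi''$ when $p\le3$, and from the mean value theorem when $p>3$. Expand both sums around $U_j$, coordinate by coordinate. The terms of order at most two have equal expectations, so Hölder's inequality gives
$$\|Y_j\|_p^p-\|Y_{j-1}\|_p^p\le CB^{-\rho/2}.$$

*Step 3 (summation).* We have $\|Y_0\|_p=\gamma_p\|v\|_{p/2}^{1/2}\le\gamma_p$ and $\rho/2-1\ge\kappa$. Summing over $j$, and applying Jensen's inequality in $g$, we obtain
$$\|S_B\|_p^p\le\|Y_B\|_p^p\le\gamma_p^p+CB^{-\kappa}.$$
Since $\gamma_p\ge1$, this gives $\|S_B\|_p\le\gamma_p+CB^{-\kappa}$. Finally $\sum_j\eta_j=S_B+\sum_j\zeta_j$, so the lemma follows from (14). ■
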